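# Relative Well-Supported Nash Equilibrium: A Sharp Threshold for 2-Sparse Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that finding a relative $\epsilon$-Well Supported Nash Equilibrium in a two-player game with nonnegative payoffs is PPAD-complete for every constant $\epsilon<1-1/\sqrt2\approx0.2929$. The best previous bound was $1/57$. Our hard games are 2-sparse: each row and column of either payoff matrix has at most two nonzero entries. For such games the constant is optimal, because we give a polynomial-time algorithm for $\epsilon=1-1/\sqrt2$.

We also limit how far hardness can extend without sparsity. In any nonnegative two-player game with $n$ actions per player, we find in polynomial time a profile in which every action played earns an $\Omega(1/\log^3 n)$ fraction of the best-response payoff. With three players, guaranteeing even a $2^{-n}$ fraction is PPAD-hard.

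## 1 Introduction

Finding a Nash equilibrium of a two-player game is PPAD-complete [DGP09, CDT09]. Whether approximation helps depends on how the error is measured. A constant additive error can be achieved in quasi-polynomial time [LMM03]. An additive guarantee says little, however, when expected payoffs are much smaller than the largest entry of the game.

A *relative $\epsilon$-Well Supported Nash Equilibrium* (relative $\epsilon$-WSNE) asks instead that every action played earn at least a $1-\epsilon$ fraction of the best-response payoff. Daskalakis [Das13] proved that, with payoffs of both signs, finding one is PPAD-complete for every constant $\epsilon<1$. His proof relies on cancellation between gains and losses, and he asked what happens without negative payoffs.

Rubinstein [Rub18, Corollary 2] showed that the problem stays hard for some small constant $\epsilon$. Deligkas, Fearnley, Hollender, and Melissourgos [DFHM24] obtained the explicit value $1/57$. *How far can this hardness be pushed?*

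### Our results

All payoffs in this paper are nonnegative rationals. A two-player game is *$d$-sparse* if every row and every column of either payoff matrix has at most $d$ nonzero entries.

**Theorem 1.** *For every constant $0\le\epsilon<1-1/\sqrt2$, finding a relative $\epsilon$-WSNE of a two-player game with nonnegative payoffs is PPAD-complete, even if the game is 2-sparse. Without the sparsity restriction, the same holds for strictly positive payoffs.*

For 2-sparse games, this is exactly where hardness ends.

**Theorem 2** (Sparse games). *A relative $(1-1/\sqrt2)$-WSNE of a 2-sparse two-player game with nonnegative payoffs can be found in polynomial time.*

For general games, a cycle of best responses gives every played action an $\Omega(1/n)$ fraction of the best-response payoff. We improve this fraction to inverse polylogarithmic.

**Theorem 3** (General games). *There is a deterministic polynomial-time algorithm that, given a two-player game with nonnegative payoffs and at most $n$ actions per player, finds a relative $\epsilon$-WSNE with $1-\epsilon=\Omega(1/\log^3 n)$.*

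Thus, unless PPAD can be solved in polynomial time, no strengthening of Rubinstein's result reaches $\epsilon=1-n^{-\delta}$ for a constant $\delta>0$. This barrier is special to two players.

**Theorem 4** (Three players). *Finding a relative $\epsilon$-WSNE of a three-player normal-form game with nonnegative payoffs is PPAD-hard for every constant $\epsilon<1$. It remains PPAD-hard for $\epsilon=1-2^{-n}$, where each player has at most $n$ actions.*

We do not determine the threshold for general two-player games. For those games, constants $\epsilon\in[1-1/\sqrt2,\,1)$ remain open.

### 1.1 Related works

**Relative approximation.** The reduction of [Rub18] embeds a polymatrix game as a small perturbation of a cyclic imitation game. We keep its idea of using a long cycle to force both players to visit every gadget. Babichenko, Papadimitriou, and Rubinstein [BPR16] study relative approximation without the well-supported requirement. Their hardness result assumes PCP for PPAD and gives one player nonpositive payoffs.

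**Algorithms.** Appendix C of [DFHM24] attributes a polynomial-time algorithm for relative $1/2$-WSNE to Feder, Nazerzadeh, and Saberi [FNS07]. As we understand it, that algorithm outputs strategies of constant support, and its guarantee concerns each player's expected payoff rather than each action played.

No small-support algorithm can give the well-supported guarantee. If one payoff matrix is the identity and the other is a cyclic shift of it, then every relative $\epsilon$-WSNE with $\epsilon<1$ has full support. We know of no earlier polynomial-time algorithm achieving $1-\epsilon\ge n^{-o(1)}$ for the well-supported notion.

**Sparse games.** Chen, Deng, and Teng [CDT06] proved hardness for games of constant sparsity. Batziou, Fearnley, Ghosh, and Savani [BFGS26] proved it for 3-sparse win-lose games. Both results concern inverse-polynomial additive error. For 2-sparse win-lose games, exact equilibria can be found in polynomial time [CLR06, CDT06]. Our hard games use three payoff values.

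**More players.** Deng, Li, Wang, and Zhang [DLWZ26] prove quasi-polynomial lower bounds for every additive error below one. They use a sufficiently large constant number of players and assume ETH for PPAD.

## 2 Proof overview

It is convenient to work with the ratio $K=1/(1-\epsilon)$ and with a single nonnegative matrix $A$. We seek a nonzero weight vector $z\ge0$ such that every *load* $(Az)_i$ is at most $K$, and every coordinate of positive weight has load at least $1$.

**Hardness.** Consider a load $c(z_e+z_t)$, where both weights are at most $K$. If $c<1/K$, neither input alone can bring this load up to $1$. If $c>K/2$, the two inputs cannot both have weight at least $1$. Both conditions can be met precisely when $K<\sqrt2$.

The second condition lets one gadget control another. The first ensures that a control signal cannot keep a gadget active by itself. We can therefore arrange all gadgets in a ring that no solution can shortcut (Section 4).

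**Sparse games.** We repeatedly delete a vertex whose load can be bounded using its neighbors. When no more deletions are possible, linear programming duality shows that all remaining vertices can be given load at least $1$ simultaneously. The losses in these two steps balance at $\sqrt2$ (Section 5).

**General games.** A *cascade* starts at one vertex and keeps adding vertices whose load has reached $1$. We want a cascade with small loads that returns to its start. We record the cascades found so far as edges of a digraph, so that a short directed cycle gives a solution.

If there is no short cycle, the sizes of directed balls give a potential that nearly orders the vertices. We use this potential to search recursively for a new edge. Consecutive recursive calls can overlap, which could double the loads at every level. Multiplicative weights spread the overlaps among the vertices and keep all loads polylogarithmic (Section 6).

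## 3 Preliminaries

### 3.1 Relative equilibria and $K$-solutions

**Definition 1.** In a game with nonnegative payoffs, a mixed profile is a *relative $\epsilon$-WSNE* if each action in each player's support has expected payoff at least $1-\epsilon$ times that player's best-response payoff.

Throughout, $0\le\epsilon<1$ and $K=1/(1-\epsilon)$. An exact equilibrium is a relative $\epsilon$-WSNE, so the two-player problem is in PPAD [Pap94].

**Definition 2.** Let $A$ be a nonnegative $V\times V$ matrix with no zero column. We call the elements of $V$ *vertices*. Given $z\in\mathbb R_{\ge0}^V$, vertex $i$ has *weight* $z_i$ and *load* $(Az)_i$, and it is *active* if $z_i>0$. A nonzero $z$ is a *$K$-solution* if all loads are at most $K$ and all active vertices have load at least $1$.

The next lemma adapts the standard imitation and symmetrization reductions (see, e.g., [MT10]).

**Lemma 1.**

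1. *If $(x,y)$ is a relative $\epsilon$-WSNE of the game $(A,I)$, then a multiple of $y$ is a $K$-solution of $A$.*
2. *Given a nonnegative game $(R,C)$, we can construct a matrix $A$, with one vertex per action, whose $K$-solutions yield relative $\epsilon$-WSNE of $(R,C)$. Both steps take polynomial time. If the game is 2-sparse, then*

   $(\ast)$ *every column of $A$ has one or two nonzero entries, and every row meets at most two of the columns that have two.*

Here row $i$ *meets* column $j$ if $A_{ij}>0$.

*Proof.* (1) If $y_j>0$, then $x_j\ge\|x\|_\infty/K>0$. Hence $(Ay)_j\ge\|Ay\|_\infty/K$. Since $A$ has no zero column, we can scale $y$ so that $\|Ay\|_\infty=K$.

(2) Call an action *null* if it gives the opponent payoff zero against all of the opponent's actions. These are the zero columns of $R$ and the zero rows of $C$. Write a single $1$ in each of them to obtain $(R',C')$, and put
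$$A=\begin{pmatrix}0&R'\\ C'^{\top}&0\end{pmatrix}.$$
This matrix has no zero column. Each new entry is alone in its column, so $(\ast)$ holds for 2-sparse games.

Let $z=(x,y)$ be a $K$-solution. Active vertices have positive load, so both $x$ and $y$ are nonzero. After normalization they form a relative $\epsilon$-WSNE of $(R',C')$.

If a player's support contains a null action, replace her strategy by that action. We check the row player's condition in $(R,C)$; the column player's is symmetric. If $y$ was replaced, all her payoffs are zero. Otherwise $Ry=R'y$, and her support has not grown. $\square$

### 3.2 The Pure-Circuit problem

An instance of Pure-Circuit consists of nodes and gates, with each node the output of exactly one gate. A solution assigns each node $w$ a value $X[w]\in\{0,1,\bot\}$ subject to the following constraints.

| Gate | Constraint |
|---|---|
| NAND$(u,v\to w)$ | If $X[u]=X[v]=1$, then $X[w]=0$. If $X[u]=0$ or $X[v]=0$, then $X[w]=1$. |
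| PURIFY$(u\to v,w)$ | At least one of $X[v],X[w]$ is in $\{0,1\}$. If $X[u]\in\{0,1\}$, then $X[v]=X[w]=X[u]$. |

**Theorem** ([DFHM24]). *Pure-Circuit is PPAD-complete.*

We identify the nodes with $\mathbb Z_N$. A *literal* is a pair $(w,b)$ with $b\in\{0,1\}$. We give every node two *input literals* and a bit $\beta$ as follows.

| Node | Input literals | $\beta$ |
|---|---|---|
| $w$ in NAND$(u,v\to w)$ | $(u,1),(v,1)$ | $0$ |
| $v$ in PURIFY$(u\to v,w)$ | $(u,1),(u,1)$ | $1$ |
| $w$ in PURIFY$(u\to v,w)$ | $(u,0),(u,0)$ | $0$ |

## 4 From Pure-Circuit to relative $\epsilon$-WSNE

In this section we prove Theorem 1. Since $K<\sqrt2$, we can fix a rational $c$ with
$$K/2<c<1/K.$$

### 4.1 Construction

For each literal, create a *wire* of vertices $p_0,\dots,p_{2N}$. Its *start* is $p_0$ and its *end* is $p_{2N}$. Each occurrence of the literal as an input receives its own vertex among $p_0,\dots,p_{2N-1}$, called a *tap*.

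The *gadget* of node $w$ consists of its two wires and four more vertices $h,a,g,a'$. Let $t,t'$ be the taps for its input literals, and write $\beta=\beta(w)$. We define $A$ by listing the loads.

| Vertex | Load |
|---|---|
| $h$ | sum of the weights of the ends of wires $(w-1,0)$ and $(w-1,1)$ |
| $a$ | $z_h$ |
| $g$ | $c(z_h+z_t)$ |
| $a'$ | $z_g$ |
| start of wire $(w,\beta)$ | $c(z_g+z_{t'})$ |
| start of wire $(w,1-\beta)$ | $z_a+z_{a'}$ |
| $p_{k+1}$, on either wire | $z_{p_k}$ |

Every load involves at most two weights, and every weight appears in at most two loads. Thus the game $(A,I)$ is 2-sparse, with payoffs in $\{0,c,1\}$. Moreover, every column of $A$ contains a $1$.

### 4.2 Structure of a solution

Fix a $K$-solution $z$. Since every column contains a $1$, all weights are at most $K$. Each gadget contains two copies of the following switch.

**Lemma 2.** *Suppose that vertex $i$ has load $z_e$ and vertex $j$ has load $c(z_e+z_t)$.*

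1. *If $j$ is active, then both $e$ and $t$ are active.*
2. *If $i$ is active, then $e$ is active and $z_t<1$.*

*Proof.* (1) A single weight contributes at most $cK<1$ to the load of $j$.

(2) We have $z_e\ge1$. If also $z_t\ge1$, the load of $j$ would be at least $2c>K$. $\square$

Call a wire *dead* if its start is inactive. All vertices of a dead wire are inactive, by induction along the wire. Call a wire *full* if its end is active. By induction in the opposite direction, the vertices $p_0,\dots,p_{2N-1}$ of a full wire all have weight at least $1$.

**Lemma 3.** *Every node has a full wire.*

*Proof.* Suppose that some vertex in the gadget of $w$ is active. Trace it backwards through the table, using Lemma 2(1) at the two loads that involve taps. This shows that the gadget's vertex $h$ is active.

Then $h$ has positive load, so a wire of $w-1$ is full. In particular, the gadget of $w-1$ has an active vertex. Since $z\ne0$, the argument starts somewhere and continues around all of $\mathbb Z_N$. $\square$

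Define $X[w]=b$ if wire $(w,1-b)$ is dead, and $X[w]=\bot$ if neither wire of $w$ is dead. By Lemma 3 this is well defined, and $X[w]=b$ implies that wire $(w,b)$ is full.

**Lemma 4.** *If both input literals of $w$ have full wires, then $X[w]=\beta(w)$. If either has a dead wire, then $X[w]=1-\beta(w)$.*

*Proof.* In the first case $z_t,z_{t'}\ge1$. By Lemma 2(2), both $a$ and $a'$ are inactive, so wire $(w,1-\beta)$ is dead.

For the second case, suppose that the start of wire $(w,\beta)$ is active. Lemma 2(1) shows that $g$ and $t'$ are active, and then that $t$ is active. Thus neither input wire is dead. $\square$

### 4.3 Completing the proof of Theorem 1

We check that $X$ satisfies every gate.

Consider NAND$(u,v\to w)$. If $X[u]=X[v]=1$, both input wires are full, so $X[w]=0$. If either value is $0$, an input wire is dead, so $X[w]=1$.

Consider PURIFY$(u\to v,w)$. If wire $(u,1)$ is full, then $X[v]=1$. If wire $(u,0)$ is full, then $X[w]=0$. By Lemma 3, at least one output is therefore a bit. If $X[u]=1$, then wire $(u,1)$ is full and wire $(u,0)$ is dead, so $X[v]=X[w]=1$. The case $X[u]=0$ is symmetric.

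Together with Lemma 1(1), this proves hardness for 2-sparse games.

For strictly positive payoffs, choose $\epsilon<\epsilon'<1-1/\sqrt2$ and build $(A,I)$ for $\epsilon'$. Add a rational $0<\delta\le(\epsilon'-\epsilon)/|V|$ to every payoff. In $(A,I)$, each player's best-response payoff $M$ is always at least $1/|V|$. In a relative $\epsilon$-WSNE of the new game, the original payoff of any played action is therefore at least
$$(1-\epsilon)(M+\delta)-\delta\ \ge\ (1-\epsilon')M.$$
So the profile is a relative $\epsilon'$-WSNE of $(A,I)$. $\square$

## 5 A matching algorithm for 2-sparse games

By Lemma 1(2), Theorem 2 follows if we can find a $\sqrt2$-solution of any matrix satisfying $(\ast)$.

### 5.1 Deleting vertices

We maintain a set $S$, initially $V$, with the following invariant: every column in $S$ meets a row in $S$.

A column in $S$ is a *link* if it meets two rows of $S$, and is *loose* otherwise. A row in $S$ is *anchored* if it meets a loose column. For an unanchored row $i\in S$, define
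$$\rho(i)=\sum_{j\in S:\ A_{ij}>0}\frac{A_{ij}}{A_{i'j}},$$
where $i'$ denotes the other row met by link $j$.

As long as some unanchored row $i$ has $\rho(i)<\sqrt2$, delete vertex $i$ from $S$ and update these notions. The deletion removes both its row and its column.

The invariant is preserved, because a deleted row meets only links. Also, $S$ never becomes empty: if $S=\{i\}$, the invariant makes row $i$ anchored.

Let $S$ now be the final set, and let $U$ be its unanchored rows. The numbers $\rho(i)$ are rational, so $\rho(i)>\sqrt2$ for all $i\in U$. Hence
$$\kappa=\max\big(\{1\}\cup\{2/\rho(i):i\in U\}\big)$$
is a rational number smaller than $\sqrt2$.

### 5.2 Supporting the remaining vertices

**Lemma 5.** *There is a vector $z\ge0$, supported on links, whose loads are at most $\kappa$ on $S$ and at least $1$ on $U$.*

*Proof.* Otherwise, Farkas' lemma gives $\lambda,\mu\in\mathbb R^S_{\ge0}$, with $\lambda$ supported on $U$, such that
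$$\sum_i\lambda_iA_{ij}\le\sum_i\mu_iA_{ij}\quad\text{for every link }j,
\qquad\text{and}\qquad
\sum_i\lambda_i>\kappa\sum_i\mu_i.$$
Subtracting $\min(\lambda_i,\mu_i)$ from both $\lambda_i$ and $\mu_i$ preserves these inequalities, since $\kappa\ge1$. We may thus assume that $\lambda$ and $\mu$ have disjoint supports.

If $\lambda_i>0$ and link $j$ meets rows $i$ and $i'$, the inequality for $j$ gives $\lambda_iA_{ij}/A_{i'j}\le\mu_{i'}$. Sum over all such pairs $(i,j)$. By $(\ast)$, each row occurs as $i'$ at most twice, so
$$\frac2\kappa\sum_i\lambda_i\ \le\ \sum_{i\in U}\lambda_i\rho(i)\ \le\ 2\sum_i\mu_i.$$
This contradicts $\sum_i\lambda_i>\kappa\sum_i\mu_i$. $\square$

Find such a vector by linear programming. Then, for each anchored row with load below $1$, raise the weight of one loose column that it meets until its load equals $1$. This changes no other load in $S$. All loads in $S$ now lie in $[1,\kappa]$, and $z$ is nonzero and supported on $S$.

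It remains to bound the load of a deleted row $i$. Let $j\in S$ be a column that it meets. When $i$ was deleted, $j$ was a link with some other row $i'$. By the invariant, $i'$ is still in $S$, and $j$ is now loose.

Loose columns were used only to raise loads to $1$, so $A_{i'j}z_j\le1$. Consequently
$$(Az)_i\le\sum_{j\in S:\ A_{ij}>0}\frac{A_{ij}}{A_{i'j}}<\sqrt2,$$
because this sum is at most the value of $\rho(i)$ at the time of deletion. This proves Theorem 2. $\square$

## 6 A polylogarithmic ratio for all two-player games

By Lemma 1(2), Theorem 3 follows if we can find an $O(\log^3 n)$-solution of any nonnegative $n\times n$ matrix with no zero column. The proof borrows three standard tools: ball growing in digraphs (as in [Sey95]), shifted partitions [HM85], and pessimistic estimators [Rag88].

Scaling a column only rescales the corresponding weight, so assume that the largest entry of every column is $1$. If some $A_{ss}=1$, then weight $1$ on $s$ alone is a $1$-solution. Assume from now on that this does not happen. Set
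$$d=\lfloor\log_2n\rfloor+1,\qquad T=32d,\qquad H=18d(2d+1).$$

### 6.1 Cascades

**Definition 3.** A *cascade from $s$* is a sequence of distinct vertices $s=v_1,\dots,v_k$ such that $\sum_{j<i}A_{v_iv_j}\ge1$ for every $i\ge2$. Its load on a vertex $r$ is $\sum_{j\le k}A_{rv_j}$. It *reaches* $r$ if this load is at least $1$. Its *height* is its largest load.

Suppose that $P$ is a cascade from $s$ that reaches $u$, and $Q$ is a cascade from $u$. We *join* them by appending to $P$, in order, the vertices of $Q$ that are not already present. The result is a cascade from $s$. Each of its loads lies between the maximum and the sum of the corresponding loads of $P$ and $Q$.

We maintain a loopless digraph $E$ on $V$, initially with no edges. Each edge $(u,v)$ has a *certificate*: a cascade from $u$ that reaches $v$ and has height at most $H$.

If $E$ has a directed cycle of length at most $2T$, join the certificates around it. The resulting cascade reaches its own start and has height at most $2TH$. Its indicator vector is a $2TH$-solution, and $2TH=O(\log^3n)$.

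There are fewer than $n^2$ possible edges, so Theorem 3 follows from the next proposition.

**Proposition 1.** *If $E$ has no directed cycle of length at most $2T$, then a new edge and a certificate for it can be found in polynomial time.*

Fix such an $E$ for the rest of this section.

### 6.2 An approximate order

Let $S\subseteq V$ have size $m\ge2$. For $v\in S$, let $B_t(v)$ be the set of endpoints of walks in $E[S]$ that start at $v$ and have length between $1$ and $t$. Define
$$\Phi(v)=\sum_{t=1}^T|B_t(v)|.$$
If $(u,v)$ is an edge of $E[S]$, then $B_t(v)\subseteq B_{t+1}(u)$. Therefore
$$\Phi(v)\le\sum_{t=1}^{T}|B_{t+1}(u)|\le\Phi(u)+m.\tag{1}$$

Let $\Delta=4dm=Tm/8$. Given a *shift* $\tau\in\{0,\dots,\Delta-1\}$, define
$$\operatorname{band}(v)=\left\lfloor\frac{\Phi(v)+\tau}{\Delta}\right\rfloor\in\{0,\dots,8\}.$$
Call $v$ a *boundary vertex* if $(\Phi(v)+\tau)\bmod\Delta<m$. Each vertex is a boundary vertex for exactly a $p:=1/(4d)$ fraction of the shifts. For $u\in S$, put
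$$S_u=\{u\}\cup\{v\in S:(u,v)\in E,\ \operatorname{band}(v)\ge\operatorname{band}(u)\}.$$

**Lemma 6.** *For every shift and every $u\in S$:*

1. $|S_u|\le m/2$.
2. *If $r\in S_u$, then either $\operatorname{band}(u)=\operatorname{band}(r)$, or $r$ is a boundary vertex and $\operatorname{band}(u)=\operatorname{band}(r)-1$.*

*Proof.* (1) Let $Z=S_u\setminus\{u\}$. We may assume that $Z$ is nonempty. Since there is no short cycle, no vertex $v$ lies in $B_T(v)$, and no two vertices lie in each other's sets $B_T$. Hence
$$\sum_{v\in Z}|B_T(v)\cap Z|\le\binom{|Z|}{2}.$$
So for some $v\in Z$, the set $B_T(v)$ misses at least $(|Z|+1)/2=|S_u|/2$ elements of $Z$.

For every $t\le T$ we have $B_{t+1}(u)\supseteq B_t(v)\cup Z$. Summing as in (1) gives
$$\Phi(v)+T|S_u|/2\le\Phi(u)+m.$$
On the other hand, $\operatorname{band}(v)\ge\operatorname{band}(u)$ implies $\Phi(v)>\Phi(u)-\Delta$. Thus $|S_u|<2(\Delta+m)/T\le m/2$.

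(2) We have $\operatorname{band}(u)\le\operatorname{band}(r)$, and $\Phi(u)\ge\Phi(r)-m$ by (1). Subtracting $m\le\Delta$ from $\Phi(r)$ lowers its band by at most one, and does so only if $r$ is a boundary vertex. $\square$

### 6.3 Finding a new edge

An *escape from $S$* is a cascade that reaches some vertex outside $S$ and puts load less than $2$ on every vertex outside $S$. If a cascade reaches a vertex outside $S$, its shortest prefix that does so is an escape, because each step adds at most $1$ to any load.

The following procedure takes $s\in S$. It either returns an escape from $S$ that starts at $s$, or stops the entire recursion and reports an edge. The rule for choosing shifts is given in Section 6.4.

**Algorithm 1** ESCAPE$(S,s)$

1. If $S=\{s\}$, return the one-vertex cascade $(s)$.
2. Compute $\Phi$ for $S$ and choose a shift. Set $u=s$, and let $P$ be empty.
3. Repeat:
   - (a) Let $Q=$ ESCAPE$(S_u,u)$, and join $Q$ to $P$.
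   - (b) Let $v\notin S_u$ be a vertex reached by $Q$.
   - (c) If $v\notin S$, return the shortest prefix of $P$ that reaches a vertex outside $S$.
   - (d) If $\operatorname{band}(v)<\operatorname{band}(u)$, set $u=v$. Otherwise stop the entire recursion and report $(u,v)$ together with $Q$.

Step 1 returns an escape because column $s$ has a $1$ outside row $s$. A reported pair satisfies $v\in S\setminus S_u$ and $\operatorname{band}(v)\ge\operatorname{band}(u)$. Hence $v\ne u$ and $(u,v)\notin E$.

The band of $u$ strictly decreases in each iteration, so a call has at most nine children. By Lemma 6(1), at most $d$ calls are nested. The total number of calls is therefore at most $9^d=n^{O(1)}$.

Run ESCAPE$(V,s)$ for any $s$. No cascade reaches a vertex outside $V$, so the run must report a new edge. It remains to ensure that the reported cascade has height at most $H$.

### 6.4 Controlling the height

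During the run, let $Y_r$ count the calls so far whose set contains $r$. Let $D_r$ count those in which $r$ is a boundary vertex; a call with a singleton set has no boundary vertices. Define
$$W_r=2^{D_r}(1+p)^{-Y_r}.$$
In step 2, before updating the counters for the current call, choose a shift such that
$$\sum_{r\in S\text{ boundary}}W_r\ \le\ p\sum_{r\in S}W_r.\tag{2}$$
Such a shift exists by averaging, and we can try all $\Delta$ shifts.

**Lemma 7.** *Throughout the run, $Y_r\le d(2d+1)$ for every vertex $r$.*

*Proof.* The calls containing $r$ form a subtree of the recursion tree. By Lemma 6(2), a call has at most two children containing $r$, and it has two only if $r$ is a boundary vertex of that call. The subtree thus has at most $1+D_r$ leaves, which gives
$$Y_r\le d(1+D_r).\tag{3}$$

By (2), updating the counters for a call does not increase $\sum_rW_r$. This sum starts at $n$. Using (3) and $(1+p)^d\le e^{1/4}<\sqrt2$, we get
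$$2^d>n\ge W_r\ge2^{D_r-(1+D_r)/2}.$$
Therefore $D_r\le2d$, and the lemma follows from (3). $\square$

**Lemma 8.** *Every cascade returned during the run has height at most $H$.*

*Proof.* Consider a call on a set $S$ that returns. Its cascade puts load less than $2$ on each vertex outside $S$.

For $r\in S$, we claim that the load is at most $18$ times the number of calls containing $r$ in the subtree of this call. This is clear if $S$ is a singleton. Otherwise, the children that do not contain $r$ contribute at most $9\cdot2=18$ in total, which we charge to the current call. The other children are covered by induction, and passing to a prefix only decreases loads.

By Lemma 7, the load on $r$ is at most $18Y_r\le H$. $\square$

The reported cascade $Q$ was returned by a call, so it is a valid certificate. This proves Proposition 1 and Theorem 3. $\square$

## 7 Three players

In this section we prove Theorem 4. With three players, the ring signal can *multiply* the control signal. The ring then cannot be shortcut at any ratio.

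Take a Pure-Circuit instance with input literals and bits $\beta$ as in Section 3.2. Let $O_w$ be the set of literals $(u,1-b)$ such that $(u,b)$ is an input literal of $w$. We may assume that $K$ is rational, by increasing $\epsilon$. Put $\eta=1/(4K^2N)$.

Players 1 and 2 each choose a literal, with mixed strategies $x$ and $y$. Player 3 chooses a node, with mixed strategy $q$. Write $m_w=x(w,0)+x(w,1)$. The following multilinear expected payoffs define a normal-form game with entries in $\{0,\eta,1\}$.

| Player | Action | Expected payoff |
|---|---|---|
| 1 | $(w,b)$ | $y(w,b)$ |
| 2 | $(w,\beta(w))$ | $q_{w-1}\cdot\eta$ |
| 2 | $(w,1-\beta(w))$ | $q_{w-1}\cdot x(O_w)$ |
| 3 | $w$ | $m_w$ |

Each player has at most $n=2N$ actions, and the game has polynomial size even for $K=2^n$.

Fix a relative $\epsilon$-WSNE. Every player has a positive best-response payoff, so every played action has positive payoff. In particular, the support of $x$ is contained in that of $y$.

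If $m_w>0$, then player 2 plays a literal of $w$, so $q_{w-1}>0$. Player 3's condition then gives $m_{w-1}\ge1/(KN)$. Going around the ring, we obtain $q_w>0$ and $m_w\ge1/(KN)$ for all $w$.

Call a literal *heavy* if its probability under $x$ is at least $1/(2KN)=2K\eta$. Every node has a heavy literal. Define $X[w]=b$ if $x(w,1-b)=0$, in which case $(w,b)$ is heavy. If both literals have positive probability, set $X[w]=\bot$. We have two rules.

- If $x(O_w)=0$, then $(w,1-\beta(w))$ gives player 2 payoff zero. It is not played, so $X[w]=\beta(w)$.
- If $O_w$ contains a heavy literal, then $(w,\beta(w))$ earns at most a $1/(2K)$ fraction of player 2's best-response payoff. It is not played, so $X[w]=1-\beta(w)$.

For NAND$(u,v\to w)$ we have $O_w=\{(u,0),(v,0)\}$ and $\beta(w)=0$. The two rules give the two constraints of the gate.

For PURIFY$(u\to v,w)$, a heavy $(u,0)$ forces $X[v]=0$, and a heavy $(u,1)$ forces $X[w]=1$. Hence at least one output is a bit. If $X[u]=1$, the first rule gives $X[v]=1$ and the second gives $X[w]=1$. If $X[u]=0$, the second rule gives $X[v]=0$ and the first gives $X[w]=0$. Thus $X$ solves the instance. $\square$
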